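# A converse theorem for two-step feedback with time delay, and the interactions needed to prepare GHZ states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step feedback alternates between a control that mixes a quantum system and a control under which the measurement may select the target. This paper asks whether any other feedback can do more. We consider finite-dimensional systems with bounded Hamiltonians and continuously measured Hermitian observables that have the target as a common eigenvector. For detection efficiency $0<\eta<1$, the target can be prepared with probability 1 from every initial state if and only if the system is irreducible and a deterministic open-loop problem is solvable. A two-step law then succeeds for every delay. For such $\eta$, the $N$-qubit GHZ state, and observables whose target eigenspace is spanned by $|0\cdots0\rangle$ and $|1\cdots1\rangle$, we deduce that $k$-body Hamiltonians suffice if and only if $k\ge N/2$. Below this threshold, no causal feedback converges with positive probability from a full-rank state. In contrast, nearest-neighbour two-body Hamiltonians suffice for every $N\ge3$ and every delay in two cases: when those observables are diagonal and $\eta=1$, and, for any $\eta>0$, when only $Z_1-Z_2$ is measured.

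## 1. Introduction

GHZ states are a standard resource in quantum communication, metrology and computation. They are also hard to stabilise. The states $(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$ have identical marginals on every proper subset of the qubits, and no observable that is diagonal in the computational basis separates them. With such a degenerate observable, the Hamiltonian must make the sign visible.

Measurement-based feedback is a natural tool for this task. Switching laws go back to Mirrahimi and van Handel [2], and delay has been treated by stability criteria [3] and by prediction [4]. Liang, Amini and Mason [5] stabilised GHZ states exponentially with the help of an $N$-body measurement, and also studied purely diagonal measurements. Liu, Dong, Kuang, Petersen and Yonezawa [1] combined a degenerate observable with delay. Their bang-bang-like law first mixes the state, and then applies a Hamiltonian that fixes the target and destabilises the rest of its eigenspace. These results give sufficient conditions for particular laws; see [6] for a review.

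Less is known about what cannot be done. Qi, Pan and Guo [7] proved an impossibility theorem for inefficient measurements that do not commute with the free Hamiltonian. Ticozzi and Viola [8] showed that a time-independent Lindblad generator needs terms on at least $N/2$ qubits to stabilise a GHZ state, and Martin and Sarlette [9] extended this to systems with ancillas. These two arguments use invariance of the target under a fixed generator. A feedback law may have unlimited memory and may deliberately disturb the target. Indeed, numerical studies find that few-body feedback reaches high GHZ fidelities [10, 11]. It is therefore unclear whether feedback can avoid many-body interactions.

This paper makes three contributions. Throughout, Hamiltonians are bounded, measured operators are Hermitian, and preparation means convergence with probability 1.

Firstly, we prove a converse theorem for $0<\eta<1$. Along almost every trajectory that converges from a full-rank state, the applied Hamiltonian solves a deterministic problem. In an irreducible system, any solution of that problem gives a two-step law that tolerates every delay. Hence the set of preparable targets depends neither on the delay nor on $\eta\in(0,1)$.

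Secondly, for $0<\eta<1$ and the doubly degenerate target eigenspace of [1], we show that GHZ preparation needs exactly $\lceil N/2\rceil$-body interactions. The lower bound holds for every causal controller.

Thirdly, we show that two-body interactions suffice if those observables are diagonal and detection is perfect. They also suffice at every positive efficiency if one measures *less*, namely only $Z_1-Z_2$. These are existence results, and we give no bounds on preparation time.

Section 2 states the model. Section 3 designs the two-step law, and Section 4 proves the converse. Section 5 treats GHZ states, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2. System model and control task

Let $A_1,\dots,A_m$ be Hermitian matrices on $\mathbb C^n$, with the measurement strengths absorbed. The target is $\rho_d=|d\rangle\langle d|$, where $d$ is a common unit eigenvector. After subtracting constants, $A_jd=0$. Put
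$$D=\tfrac12\sum_jA_j^2\neq0,\qquad \mathcal K=\ker D .$$
Let $P$ be the projector onto $\mathcal K$, let $Q=I-P$, and let $g$ be the least positive eigenvalue of $D$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

The total Hamiltonian $H_t$ takes values in a compact set $\mathcal U$ of Hermitian matrices. With $K_t=-iH_t-D$ and $x_j=\mathrm{Tr}(A_j\rho)$, the state and the record obey
$$
\begin{aligned}
d\rho_t&=\Big(K_t\rho_t+\rho_tK_t^\dagger+\sum_jA_j\rho_tA_j\Big)dt+\sqrt\eta\sum_j\mathcal G_j(\rho_t)\,dW^j_t,\\
dy^j_t&=dW^j_t+2\sqrt\eta\,x_j\,dt,
\end{aligned}\tag{1}
$$
where $\mathcal G_j(\rho)=A_j\rho+\rho A_j-2x_j\rho$ and $0<\eta\le1$.

A *control* is any $\mathcal U$-valued process that is progressively measurable for a filtration in which $W$ is a Wiener process. A *law with delay* $\tau\geq0$ gives $H_t$ as a function of the record up to time $t-\tau$. It *prepares* $\rho_d$ if $\rho_t\to\rho_d$ with probability 1 for every $\rho_0$. The system is *irreducible* if the $A_j$ and $\mathcal U$ have no nontrivial common invariant subspace.

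We use the standard linear form of (1) [12]. Let $\mathbb W$ be the measure under which $y$ is a Wiener process. For a given law, let
$$d\Psi_t=K_t\Psi_t\,dt+\sqrt\eta\sum_jA_j\Psi_t\,dy_t^j,\qquad\Psi_0=I.\tag{2}$$
Let $\tilde\rho_t$ solve (1) with $\mathcal G_j\,dW^j$ replaced by $(A_j\tilde\rho+\tilde\rho A_j)\,dy^j$. This linear flow preserves positivity, and $\rho_t=\tilde\rho_t/\mathrm{Tr}\tilde\rho_t$. The law $\mathbb P_{\rho_0}$ of the record has density $\mathrm{Tr}\tilde\rho_t$ with respect to $\mathbb W$ on $[0,t]$, so it is affine in $\rho_0$. The matrix $\Psi_t$ is invertible, and $\tilde\rho_t\ge\Psi_t\rho_0\Psi_t^\dagger$, with equality if $\eta=1$.

A *pulse* is a deterministic measurable function of time with values in $\mathcal U$. Let $\Phi(t,s)$ be the propagator of its no-jump equation
$$\dot\psi=(-iH_t-D)\psi,\tag{3}$$
and write $\Phi_t=\Phi(t,0)$. Since $\frac{d}{dt}|\psi|^2=-\sum_j|A_j\psi|^2$, these matrices are contractions, and
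$$\Theta_s=\lim_{t\to\infty}\Phi(t,s)^\dagger\Phi(t,s)$$
exists. Its rank does not depend on $s$, because $\Theta_0=\Phi_s^\dagger\Theta_s\Phi_s$. We call a pulse on $[0,\infty)$ *selective* if
$$(I-\rho_d)\Phi_t\to0\qquad\text{and}\qquad\Theta_0\ne0.\tag{4}$$
This condition involves no noise, efficiency or delay. It does not require $d$ to be an eigenvector of $H_t$.

**Lemma 1.** *For a selective pulse, $\Theta_s$ has rank one and $\Theta_s\to\rho_d$.*

*Proof.* By (4), $\Theta_0=\lim\Phi_t^\dagger\rho_d\Phi_t$ has rank one. Take $v$ with $\Theta_0v\neq0$, and put $w_s=\Phi_sv/|\Phi_sv|$. Then $|w_s\rangle\langle w_s|\to\rho_d$ and
$$\langle w_s,\Theta_sw_s\rangle=\langle v,\Theta_0v\rangle/|\Phi_sv|^2\to1.$$
Since $\Theta_s$ has rank one and $0\le\Theta_s\le I$, the claim follows. ∎

## 3. Two-step control with time delay

### 3.1 Control design

The idea of mixing and retrying comes from [1, 2]. We replace the constant second-step Hamiltonian of [1] by a selective pulse, and its fidelity thresholds by a likelihood test. Let $\Lambda_t=\mathrm{Tr}\tilde\rho_t$ be computed from the record with $\tilde\rho_0=I/n$, whatever the true initial state is. The following result is proved in Appendix A.1.

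**Proposition 2.** *Let $0<\eta\le1$ and apply a selective pulse. The event $\mathcal A=\{\sup_t\Lambda_t<\infty\}$ satisfies $\mathbb P_{I/n}(\mathcal A)>0$. For every $\rho_0$, we have $\rho_t\to\rho_d$ almost surely on $\mathcal A$.*

Choose $\Lambda_*>1$ such that $p=\mathbb P_{I/n}(\sup_t\Lambda_t<\Lambda_*)>0$. Call a pulse of finite duration *mixing* if the mean final state is at least $I/(2n)$ for every initial state. The two-step law is as follows.

1. Apply a mixing pulse.
2. Reset the clock and $\Lambda$, and apply the selective pulse. If $\Lambda$ reaches $\Lambda_*$, return to step 1 once the delay has elapsed.

### 3.2 Construction of the mixing pulse

**Lemma 3.** *A mixing pulse exists if* (a) *the system is irreducible and has a selective pulse, or* (b) *$i\mathcal U$ generates the Lie algebra $\mathfrak u(n)$.*

*Proof.* Let $\mathbb G$ be the closure of the set of products of matrices $e^{-itH}$ with $t\ge0$ and $H\in\mathcal U$. It is a compact connected semigroup of unitaries, and hence a group. Consider the $*$-algebra
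$$\mathcal N=\{F:\ [A_j,UFU^\dagger]=0\text{ for all }j\text{ and all }U\in\mathbb G\}.$$
We claim that $\mathcal N=\mathbb CI$. In case (b) this holds because the unitary conjugates of a nonscalar $A_j$ generate all matrices.

In case (a), let $U_t\in\mathbb G$ be the unitary propagator of the selective pulse. For $F\in\mathcal N$, differentiation gives $\Phi_tF=U_tFU_t^\dagger\Phi_t$, and the same holds for $F^\dagger$. So $F$ commutes with $\Phi_t^\dagger\Phi_t$, and hence with the rank-one matrix $\Theta_0$. Thus $F$ acts on the range of $\Theta_0$ as a scalar $\chi(F)$.

The continuous function $U\mapsto\chi(U^\dagger FU)$ takes values in the spectrum of $F$, so it is constant on $\mathbb G$. The nonzero space $\{v:Fv=\chi(F)v\text{ for all }F\in\mathcal N\}$ is therefore invariant under $\mathbb G$ and under the $A_j$. Irreducibility proves the claim.

The mean dynamics of (1) fixes $I$ and satisfies $\frac d{dt}\|F\|^2=-\sum_j\|[A_j,F]\|^2$ for Hermitian $F$. If $F$ keeps its norm under every pulse, then it evolves unitarily and lies in $\mathcal N$.

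For a given finite pulse, the traceless Hermitian matrices that keep their norm form a subspace. If this subspace is nonzero, append a pulse that shrinks the image of one of its elements. This lowers its dimension. After finitely many steps we have a strict contraction on traceless Hermitian matrices, and enough repetitions give a mixing pulse. ∎

### 3.3 Stability analysis

**Theorem 4.** *Let $0<\eta\le1$. If the system is irreducible and has a selective pulse, then the two-step law prepares $\rho_d$ for every finite delay.*

*Proof.* The probability that step 2 never triggers a return is a positive linear functional of the state at its start. Its value at $I/n$ is $p$. Conditionally on the past, each attempt is therefore the last one with probability at least $p/2$. Almost surely there is a last attempt, and Proposition 2 gives convergence along it. ∎

The pulses and the threshold do not depend on the delay. The proof also allows the delay to vary between attempts, provided that each return occurs at a stopping time a finite time after it is triggered.

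## 4. Necessary conditions for arbitrary feedback

### 4.1 A converse theorem

**Theorem 5.** *Let $0<\eta<1$, let $\rho_0$ have full rank, and apply any control. Almost surely on the event $\mathcal E=\{\rho_t\to\rho_d\}$, the realised function $t\mapsto H_t$ is a selective pulse.*

We need two facts about continuous Itô processes.

**(F1)** Suppose $V$ is bounded and has drift $b$. Then $\int_0^\infty b^+dt<\infty$ almost surely on $\{\int_0^\infty b^-dt<\infty\}$. Indeed, on that event the martingale part is bounded above, so it converges.

**(F2)** Let $c_t\ge0$ be adapted. For each $T$, let $V^T\ge0$ start from zero at time $T$ and have drift at most $c_t$ while $V^T\le1$. Then, as $T\to\infty$, $\sup_{t\ge T}V_t^T\to0$ in probability on $\{\int_0^\infty c_t\,dt<\infty\}$. Indeed, for $0<\epsilon<1$, optional stopping gives
$$\mathbb P\Big(\sup_{t\geq T} V_t^T>\epsilon,\ \int_T^\infty c_t\,dt<\epsilon^2\Big)\le\epsilon.$$

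*Proof of Theorem 5.* There are three steps. The constants $c,C>0$ depend only on the $A_j$, $\mathcal U$ and $\eta$. We write $\mathcal L$ for the infinitesimal generator of (1).

*Step 1: the total back-action is finite.* Put
$$a^2=\sum_j\|A_j\rho\|^2,\quad v=\mathrm{Tr}(D\rho),\quad z_j=\mathrm{Tr}(A_j\rho^2),\quad w=\sum_j\mathrm{Tr}(A_j\rho A_j\rho).$$
Since $A_j=QA_jQ$ and $D\ge gQ$,
$$|x|\le Cv,\qquad v\le Ca,\qquad|z|\le Ca^2,\qquad0\le w\le Cv^2.\tag{5}$$
For the impurity $S=1-\mathrm{Tr}\rho^2$, Itô's formula gives
$$\mathcal LS=2(1-\eta)a^2-2(1+\eta)w+8\eta\,x\cdot z-4\eta|x|^2\mathrm{Tr}\rho^2.$$
The diffusion vector of $S$ is $4\sqrt\eta\,(x\,\mathrm{Tr}\rho^2-z)$. The drift of $x_j$ is $O(a)$, and the coefficient of $dW^j$ in $dx_j$ is $2\sqrt\eta\,(\mathrm{Tr}(A_j^2\rho)-x_j^2)$. These last coefficients sum to $\sqrt\eta\,(4v-2|x|^2)$.

By (5), as $\rho\to\rho_d$ and uniformly in $H\in\mathcal U$,
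$$
\begin{aligned}
\mathcal LS&\ge2(1-\eta)a^2-Cv^2-o(a^2),\\
\mathcal L|x|^2&\ge cv^2-Ca|x|,\\
\mathcal L(S^2)&\ge4\eta|x|^2-o(a^2).
\end{aligned}
$$
Let $V=S+c_1|x|^2+c_2S^2$. Choose $c_1$ to absorb the term $Cv^2$. Then use Young's inequality to choose $c_2$ so that the mixed term is absorbed. In a fixed neighbourhood of $\rho_d$ we obtain
$$\mathcal LV\ge(1-\eta)a^2\qquad\text{for all }H\in\mathcal U.$$
By (F1) and (5),
$$\int_0^\infty(a^2+|x|^2)\,dt<\infty\quad\text{almost surely on }\mathcal E.\tag{6}$$

*Step 2: one solution of (3) survives.* We have $\mathcal G_j=O(a)$, while $\rho D\rho$ and $\rho A_j\rho A_j$ are $O(a^2)$. Hence
$$d(\rho^2)=\big(K\rho^2+\rho^2K^\dagger+O(a^2)\big)dt+\sum_jO(a)\,dW^j.$$
Consider the bounded adapted process
$$\Delta_t=\rho_t^2-\Phi(t,T)\rho_T^2\Phi(t,T)^\dagger,\qquad t\ge T.$$
The drift of $\|\Delta\|^2$ is $-4\mathrm{Tr}(D\Delta^2)+O(a^2)\le Ca^2$. By (6) and (F2), $\sup_{t\ge T}\|\Delta_t\|\to0$ in probability on $\mathcal E$. On $\mathcal E\cap\{\Theta_0=0\}$, however, $\Delta_t\to\rho_d$ for every $T$. That event is therefore null.

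*Step 3: nothing else survives.* Let $\Xi_T=I$ and
$$d\Xi=\Big(K+\eta\sum_j(x_jA_j-\tfrac12x_j^2)\Big)\Xi\,dt+\sqrt\eta\sum_j(A_j-x_j)\Xi\,dW^j.$$
Variation of constants in (1) gives
$$\Xi_t^{-1}\rho_t(\Xi_t^{-1})^\dagger=\rho_T+(1-\eta)\sum_j\int_T^t\Xi_s^{-1}A_j\rho_sA_j(\Xi_s^{-1})^\dagger ds .$$
Thus
$$\rho_t\ge\Xi_t\rho_T\Xi_t^\dagger.\tag{7}$$
Taking $T=0$ shows that the state always has full rank. For each $T$, it then follows from (7) that $(I-\rho_d)\Xi_t\to0$ on $\mathcal E$.

Put $\Delta'_t=\Xi_t\Phi_T-\Phi_t$, $\alpha^2=\sum_j\|A_j\Delta'_t\|^2$ and $\gamma^2=\sum_j\|A_j\Phi_t\|^2$. While $\|\Delta'\|\le1$, the drift of $\|\Delta'\|^2$ is at most
$$-\alpha^2+C|x|(\alpha+\gamma+|x|)+\eta(\alpha+\gamma+C|x|)^2\le C'(\gamma^2+|x|^2),$$
where we used $\eta<1$ again. On every path, $\int_0^\infty\gamma^2dt\le n$. By (6) and (F2), $\sup_{t\ge T}\|\Delta_t'\|\to0$ in probability on $\mathcal E$. On that event,
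$$\limsup_{t\to\infty}\|(I-\rho_d)\Phi_t\|\le\sup_{t\ge T}\|\Delta'_t\|.$$
The left side does not depend on $T$, so it vanishes almost surely on $\mathcal E$. ∎

**Corollary 6.** *For $0<\eta<1$, the following are equivalent.*

1. *From every initial state, some control gives $\rho_t\to\rho_d$ with positive probability.*
2. *The system is irreducible and has a selective pulse.*
3. *A two-step law prepares $\rho_d$ for every finite delay.*

*Proof.* If a nontrivial subspace is invariant, so is its orthogonal complement. One of the two does not contain $d$, and a state supported there cannot converge to $\rho_d$. The remaining implications follow from Theorems 4 and 5. ∎

### 4.2 An algebraic obstruction

The next condition is related to one in [8] for constant Hamiltonians. The new difficulty is that a pulse may oscillate arbitrarily fast.

**Proposition 7.** *Suppose that $\dim\mathcal K\ge2$ and that every $H$ in the real span of $\mathcal U$ satisfies*
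$$QHd=0\ \Longrightarrow\ QHP=0.\tag{8}$$
*There is $\epsilon_0>0$ with the following property. If, for some pulse, a solution of (3) eventually stays within $\epsilon_0$ of $\{e^{i\theta}d:\theta\in\mathbb R\}$, then $\operatorname{rank}\Theta_0\ge2$. In particular, no pulse is selective.*

*Proof.* By (8), there is $c\in(0,1]$ such that $|Bd|\ge c\|B\|$ on the real span $\mathcal B$ of the matrices $QHP$, $H\in\mathcal U$. Take $\epsilon_0=c/2$. For $\lambda>0$, define $\beta(t)\in\mathcal B$ by
$$\dot\beta=-\lambda\beta+QH_tP,\qquad\beta(0)=0.$$
For any solution $\psi$ of (3), put $q=Q\psi$ and $r=q+i\beta\psi$. Then $q\in L^2(0,\infty)$, and differentiation gives two forms of one identity:
$$\dot r=-\lambda r+(\lambda+QK)q+i\beta\dot\psi,\tag{9}$$
$$\dot r=QKr-i(\lambda+QK)\beta\psi+i\beta\dot\psi.\tag{10}$$

First take the solution in the hypothesis. It satisfies $|\beta\psi|\ge\frac c2\|\beta\|$ after some time $T$. Also $|\dot\psi|\le C_0$, with $C_0>0$ independent of $\lambda$. Apply Young's convolution inequality to (9). In the norm of $L^2(T,t)$,
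$$\tfrac c2\|\beta\|_{L^2}\le\|r\|_{L^2}+\|q\|_{L^2}\le C_\lambda+\frac{C_0}{\lambda}\|\beta\|_{L^2},$$
where $C_\lambda$ does not depend on $t$. Taking $\lambda=4C_0/c$ gives $\beta\in L^2(0,\infty)$. Since $\beta$ is Lipschitz, $\beta(t)\to0$.

Now take any solution for which $\psi(s)$ is a unit vector of $\mathcal K$. Since $r=Qr$, (10) gives $\frac d{dt}|r|^2\le-g|r|^2+C\|\beta\|^2$ for $t\ge s$. Therefore
$$1-\langle\psi(s),\Theta_s\psi(s)\rangle=2\int_s^\infty\langle q,Dq\rangle\,dt\le C\Big(\|\beta(s)\|^2+\int_s^\infty\|\beta\|^2dt\Big).$$
The right side tends to zero. For large $s$, the form $\Theta_s$ is thus positive definite on $\mathcal K$, so its rank is at least two.

A selective pulse has a solution that satisfies the hypothesis, and this contradicts Lemma 1. ∎

## 5. GHZ states with few-body Hamiltonians

Let $n=2^N$, and let $X_l,Y_l,Z_l$ be the Pauli matrices of qubit $l$. Write
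$$e_l=|1^l0^{N-l}\rangle,\qquad d=\frac{e_0+e_N}{\sqrt2},\qquad d_-=\frac{e_0-e_N}{\sqrt2}.$$
The other GHZ states of [1] differ from $d$ by local unitaries.

A Hamiltonian is *$k$-body* if it is a sum of terms that each act on at most $k$ qubits. Fix any $h>0$. Let $\mathcal U_k$ be the set of $k$-body Hamiltonians with $\|H\|\le h$. Let $\mathcal U_{\rm nn}\subset\mathcal U_2$ contain those that couple only neighbours on a line. These sets give irreducible systems, and it is standard that $i\mathcal U_{\rm nn}$ generates $\mathfrak u(n)$.

### 5.1 The threshold for imperfect measurement

**Theorem 8.** *Let $N\ge2$, $0<\eta<1$ and $\mathcal K=\operatorname{span}\{e_0,e_N\}$.*

1. *If $k\ge N/2$, a two-step law with values in $\mathcal U_k$ prepares $\rho_d$ for every finite delay.*
2. *If $k<N/2$, let $\mathcal U$ be any compact set of matrices that are sums of a $k$-body Hamiltonian and a diagonal Hamiltonian. Then $\mathbb P(\rho_t\to\rho_d)=0$ for every control and every full-rank $\rho_0$.*

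*Proof.* For part 1 we use a Hamiltonian of the type found in [1, 8]. Let $F$ be the product of the $X_l$ over $l\le\lfloor N/2\rfloor$, and let $F'$ be the product over the remaining qubits. Take $H=c(F-F')$ with $c>0$ small. Then $Hd=0$ and $Hd_-=2cFd_-\notin\mathcal K$.

The matrix $K=-iH-D$ leaves $d^\perp$ invariant. An eigenvector in $d^\perp$ whose eigenvalue has zero real part must lie in $\mathcal K$. It would be a multiple of $d_-$, which is not an eigenvector. Hence $e^{Kt}\to\rho_d$, the constant pulse is selective, and Theorem 4 applies.

For part 2, $QHe_0$ is supported on strings of weight at most $k$. The vector $QHe_N$ is supported on strings of weight at least $N-k>k$. If $QHd=0$, both vanish, so (8) holds. Proposition 7 and Theorem 5 complete the proof. ∎

**Remark 9.** In part 2 there is a neighbourhood $\mathcal O$ of $\rho_d$, independent of the control, such that almost surely either $\rho_t$ is outside $\mathcal O$ at arbitrarily late times or $\liminf_t(1-\mathrm{Tr}\rho_t^2)>0$.

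To see this, note that (6) and the bounds on $\Delta$ and $\Delta'$ only require $\rho_t$ to stay eventually in a small $\mathcal O$. The bound on $\Delta$ shows that, for some large $T$, the solution $\Phi(t,T)d$ satisfies the hypothesis of Proposition 7. So the second singular value of $\Phi_t$ is bounded below. The bound on $\Delta'$ and (7) then bound the second eigenvalue of $\rho_t$ from below.

### 5.2 A coarser measurement

A larger eigenspace $\mathcal K$ helps because slow motion inside it causes almost no loss. The use of such Zeno dynamics for control is known [13].

**Theorem 10.** *Let $N\ge3$.*

1. *If the only observable is $A=Z_1-Z_2$ and $0<\eta\le1$, a two-step law with values in $\mathcal U_{\rm nn}$ prepares $\rho_d$ for every finite delay.*
2. *Suppose that $0<\eta<1$ and that each observable has the form $\sum_la_lZ_l$ with $\sum_la_l=0$. Then every control in $\mathcal U_1$ gives $\mathbb P(\rho_t\to\rho_d)=0$ from every full-rank state.*

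*Proof.* Call a matrix $M$ *attainable* if, for every $\epsilon>0$, some pulse on a finite interval $[0,T]$ has $\|\Phi_T-M\|\le\epsilon$ and $\sup_t|\Phi_td-d|\le\epsilon$. Attainable matrices form a closed semigroup of contractions that fix $d$. The zero Hamiltonian shows that $P$ is attainable.

*Step 1: $UP$ is attainable for every unitary $U$ of $\mathcal K$ that fixes $d$.* Regard $|00\rangle,|11\rangle$ on the first two qubits as one qubit. On it, $X_1X_2$ and $Z_2$ act as Pauli matrices, and $Z_2Z_3$ couples it to the rest of the chain. Hence the matrices $iPHP$, $H\in\mathcal U_{\rm nn}$, generate $\mathfrak u(\mathcal K)$.

Join $I$ to $U$ by a path of unitaries that fix $d$. By the Chow–Rashevskii theorem [14], nearby unitaries are joined by short trajectories of $\dot U_t=-iPH_tPU_t$. So some trajectory reaches $U$ while keeping $U_td$ as close to $d$ as desired.

For a unit vector $v\in\mathcal K$, the error $\zeta=\Phi_tv-U_tv$ satisfies $\dot\zeta=K\zeta-iQH_tU_tv$. Thus
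$$\tfrac d{dt}|\zeta|^2\le-2g|Q\zeta|^2+2\|H_t\|\,|Q\zeta|\le\|H_t\|^2/(2g).$$
Replacing $H_t$ by $\delta H_{\delta t}$ traces the same path of unitaries and multiplies $\int\|H_t\|^2dt$ by $\delta$. Taking $\delta$ small, after an initial wait with $H=0$, proves the claim.

*Step 2: $\rho_d$ is attainable.* For small $c>0$, the Hamiltonian $H=cX_2(Z_1-Z_3)$ lies in $\mathcal U_{\rm nn}$ and annihilates $d$. So $M=Pe^{-iH-D}P$ is attainable. The vector $v=|0010\cdots0\rangle$ lies in $\mathcal K'=\mathcal K\cap d^\perp$, and $Hv\notin\mathcal K$. Hence $|Mv|<1$.

Any attainable $M_1=PM_1P$ leaves $\mathcal K'$ invariant. Suppose that it preserves the norm of a unit vector $w\in\mathcal K'$. Choose $U$ as in Step 1 with $UM_1w=v$. Then $MUM_1$ preserves norms on a strictly smaller subspace of $\mathcal K'$. Repeating this gives an attainable matrix that is a strict contraction on $\mathcal K'$, and its powers converge to $\rho_d$.

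*Step 3: concatenation.* Concatenate pulses for $\rho_d$ with accuracies $\epsilon_l=2^{-l-1}$, $l\ge1$. Then $|\Phi_td-d|\le1/2$ for all $t$. During pulse $l+1$ we have $\|(I-\rho_d)\Phi_t\|\le\epsilon_l+\epsilon_{l+1}$. The resulting pulse is selective, and Theorem 4 proves part 1.

For part 2, let $H$ be one-body with $QHd=0$. If some observable acts on qubit $l$, then $X_le_0$ is orthogonal to $\mathcal K$. Since $N\ge3$, its coefficient in $Hd$ comes only from the transverse field on qubit $l$, so that field vanishes. Thus $H$ commutes with all the observables, and (8) holds. Since $e_0,e_N\in\mathcal K$, Proposition 7 and Theorem 5 apply. ∎

### 5.3 Perfect measurement

When $\eta=1$, the record determines the back-action completely, and feedback can undo it; compare [15]. We use this to move a small amplitude coherently between $e_0$ and $e_N$ through the measured states $e_1,\dots,e_{N-1}$.

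**Theorem 11.** *Let $N\ge3$ and $\eta=1$. Let the observables be diagonal, with $\mathcal K=\operatorname{span}\{e_0,e_N\}$. For every $\tau\geq 0$, some law with delay $\tau$ and values in $\mathcal U_{\rm nn}$ prepares $\rho_d$.*

A *run* is such a law on a finite interval $[0,T]$, using only the record of that interval, together with an event of that record called *pass*. The following result is proved in Appendix A.2.

**Proposition 12.** *Under the assumptions of Theorem 11, for every $\epsilon>0$ there is a run whose propagator (2) satisfies*
$$\mathbb E_{\mathbb W}\|1_{\rm pass}\Psi_T-\rho_d\|^2\le\epsilon^2,\qquad\mathbb W\Big(\sup_{t\le T}|\Psi_td-d|>\epsilon\Big)\le\epsilon.\tag{11}$$

*Proof of Theorem 11.* Perform successive runs with $\epsilon_l=2^{-l-1}$, $l\geq1$. Let $\Psi_t^{(l)}$ be their propagators and $N_l$ their matrices $1_{\rm pass}\Psi^{(l)}_{T_l}$. Put $\Pi_l=N_l\cdots N_1$.

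Under $\mathbb W$, the $N_l$ are independent and $\mathbb E N_l^\dagger N_l\le I$. By (11), both $(I-\rho_d)\Pi_l$ and $\Pi_{l+1}-\Pi_l$ are $O(\epsilon_l)$ in $L^2(\mathbb W)$. Hence $\Pi_l$ converges, in $L^2$ and almost surely, to a matrix $\Pi=\rho_d\Pi$. Also, $\Pi d-d$ has $L^2$ norm at most $\sum_l\epsilon_l=1/2$.

It follows that the restriction of $\mathbb P_{\rho_0}$ to the event that all runs pass has density $\mathrm{Tr}(\Pi\rho_0\Pi^\dagger)$ with respect to $\mathbb W$. For $\rho_0=I/n$, this event has probability at least $1/(4n)$.

By (11) and the Borel–Cantelli lemma, $\sup_t|\Psi^{(l)}_td-d|\to0$ almost surely under $\mathbb W$. The process $\|\Psi_t^{(l+1)}(I-\rho_d)\Pi_l\|^2$ is a nonnegative martingale with mean $O(\epsilon_l^2)$, so its supremum also tends to zero almost surely. When all runs pass, the full propagator therefore converges to $\Pi$. By the density formula, $\rho_t\to\rho_d$ almost surely under $\mathbb P_{\rho_0}$ on that event.

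Use this sequence of runs as the second step. Return to the mixing pulse of Lemma 3(b) a time $\tau$ after the first failed run ends. The proof of Theorem 4 now applies. ∎

For $N\ge5$, this system has no selective pulse. Thus the assumption $\eta<1$ cannot be removed from Theorem 5, Corollary 6 or Theorem 8.

## 6. Conclusions

For bounded Hamiltonians and inefficient measurements of Hermitian observables, a two-step law prepares every common eigenvector that any causal feedback can prepare, and it does so for every delay. For the GHZ eigenspace of [1], the required interaction order is $\lceil N/2\rceil$ at every efficiency strictly between zero and one. With diagonal observables it falls to at most two at efficiency one. Measuring only $Z_1-Z_2$ also makes two-body interactions sufficient, at every positive efficiency.

The impossibility results concern almost sure convergence. They do not exclude preparation to a fixed accuracy or convergence in mean. We have not determined whether one-body controls suffice when $\eta=1$ and $N\ge3$, or how the best preparation time grows with $N$ and $\tau$.

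## Appendix

### A.1 Proof of Proposition 2

*Step 1: $\mathcal A$ has positive probability.* Under $\mathbb P_{I/n}$,
$$d\log\Lambda_t=2\sqrt\eta\,x\cdot dW+2\eta|x|^2dt.$$
Up to null sets, $\mathcal A=\{\int_0^\infty|x|^2dt<\infty\}$, and $\Lambda_t\to\infty$ outside $\mathcal A$. Since $\Lambda_t\ge\|\Psi_t\|^2/n$ and $\mathbb E_{\mathbb W}\Psi_t=\Phi_t$,
$$\mathbb E_{I/n}\Lambda_t^{-1/2}=\mathbb E_{\mathbb W}\Lambda_t^{1/2}\ge\|\Phi_t\|/\sqrt n\ge\sqrt{\mathrm{Tr}\,\Theta_0/n}>0.$$
The variables $\Lambda_t^{-1/2}$ are uniformly integrable, because $\mathbb E_{I/n}\Lambda_t^{-1}=1$. Hence $\mathbb P_{I/n}(\mathcal A)>0$.

*Step 2: a backward equation.* The matrix $\tilde\rho_s$ started from $I/n$ lies between two positive multiples of $I$. Restarting it from $I/n$ at time $s$ therefore does not change $\mathcal A$. By the Markov property and linearity, there are deterministic matrices $0\le R_s\le I$ such that
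$$\mathbb P_{\rho_0}(\mathcal A\mid\mathcal F_s)=\mathrm{Tr}(R_s\rho_s),\qquad-\dot R=K^\dagger R+RK+\sum_jA_jRA_j.$$
Here $\mathcal F_s$ is generated by the record. Lévy's zero–one law gives
$$\mathrm{Tr}(R_t\rho_t)\to1_{\mathcal A}\quad\text{almost surely, for every }\rho_0.\tag{12}$$

*Step 3: $QR_t\to0$.* Work under $\mathbb P_{I/n}$. The drift of $x_j^2$ is at least
$$4\eta\big(\mathrm{Tr}(A_j^2\rho)-x_j^2\big)^2-C|x_j|.$$
On $\mathcal A$, the martingale part of $x_j^2$ converges. Integrate from $t$ to a point of $[t+1,t+2]$ at which $x_j^2$ is smallest. Since $x_j\in L^2$, this gives $\int_t^{t+1}\mathrm{Tr}(A_j^2\rho_s)\,ds\to0$. Hence $\int_t^{t+1}\mathrm{Tr}(Q\rho_s)\,ds\to0$ on $\mathcal A$.

We have the two bounds
$$\|QR\rho^{1/2}\|^2\le2\mathrm{Tr}(Q\rho)+2\big(1-\mathrm{Tr}(R\rho)\big),\qquad\|QR\rho^{1/2}\|^2\le\mathrm{Tr}(R\rho).$$
Use the first on $\mathcal A$ and the second outside $\mathcal A$. By (12), $\int_t^{t+1}\|QR_s\rho_s^{1/2}\|^2ds\to0$ almost surely. Since $\mathbb E\rho_s=I/n$, bounded convergence gives $\int_t^{t+1}\|QR_s\|^2ds\to0$. As $R$ is Lipschitz, $QR_t\to0$.

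*Step 4: convergence.* Along any solution of (3),
$$\tfrac d{dt}\langle\psi,R\psi\rangle=-\sum_j\langle A_j\psi,RA_j\psi\rangle.$$
Integrate from $s$, using $A_j=QA_j$ and $\sum_j\int_s^\infty|A_j\psi|^2dt\le|\psi(s)|^2$. This gives
$$R_s\le\Theta_s+\sup_{t\ge s}\|QR_t\|\,I.$$
By Lemma 1 and Step 3, $R_s\le\rho_d+o(1)I$. Then (12) shows that $\mathrm{Tr}(\rho_d\rho_s)\to1$ almost surely on $\mathcal A$, for every $\rho_0$. ∎

### A.2 Proof of Proposition 12

All expectations are under $\mathbb W$. We use the Hamiltonians
$$H_w=c\sum_{l=2}^{N-1}Y_l(Z_{l+1}-Z_{l-1}),\qquad J_0=Y_1\frac{I+Z_2}2,\qquad J_N=-\frac{I-Z_{N-1}}2Y_N,$$
where $c>0$ is chosen so that $\|H_w\|\le h/2$.

Let $\mathcal V$ be the real span of $e_1,\dots,e_{N-1}$. Then $H_wP=0$, and $K_w=-iH_w-D$ acts on $\mathcal V$ as a real tridiagonal matrix with off-diagonal entries $\pm2c$. Put $f_0=e_1$ and $f_N=e_{N-1}$. On the span of $e_0,\dots,e_N$, which is invariant,
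$$-iJ_a=|f_a\rangle\langle e_a|-|e_a\rangle\langle f_a|,\qquad a\in\{0,N\}.$$

*Step 1: absorption with delay.* For $f\in\{f_0,f_N\}$ and a real input $u$, consider the equation on $\mathcal V$
$$d\xi=(K_w\xi+uf)\,dt+\sum_jA_j\xi\,dy^j.\tag{13}$$
Itô's formula gives $\frac d{dt}\mathbb E|\xi|^2=2\mathbb E[u\langle f,\xi\rangle]$. Given $\xi(s)=v$, take $u=0$ until time $s+\tau$, and then take
$$u(t)=-\kappa\langle f,e^{K_w(t-s)}v\rangle,\qquad s+\tau\le t\le s+\tau+1.$$
This input has delay $\tau$. The conditional mean of $\xi(t)$ is $e^{K_w(t-s)}v+O(\kappa|v|)$.

A tridiagonal system with nonzero off-diagonal entries is observable from either end. Hence $\int_\tau^{\tau+1}\langle f,e^{K_wt}v\rangle^2dt\ge c_\tau|v|^2$ for some $c_\tau>0$. For small $\kappa>0$,
$$\mathbb E\big[|\xi(s+\tau+1)|^2\,\big|\,\mathcal F_s\big]\le(1-\kappa c_\tau)|v|^2.$$
Iteration makes $\xi$ as small as desired in $L^2$ at a finite time. Truncating the resulting input process at a high level changes the final value arbitrarily little in $L^2$. We may thus take $u$ bounded.

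*Step 2: a transfer.* Let $\xi_a$, $a\in\{0,N\}$, solve (13) from zero with input $u_af_a$. Take $u_0$ constant on a short initial interval and zero afterwards. Scale it so that $\mathbb E|\xi_0|^2=1$ after this interval. Take $u_N=0$ on that interval. Given $\epsilon'\in(0,1)$, apply Step 1 to $\xi_0+\xi_N$ to continue $u_N$ so that
$$\mathbb E|\xi_0(T')+\xi_N(T')|^2\le\epsilon'^2$$
at some time $T'$. A *transfer* is the law $H_t=H_w+\delta(u_0J_0+u_NJ_N)$ on $[0,T']$. It takes values in $\mathcal U_{\rm nn}$ when $\delta$ is small.

For $\psi=\Psi_te_a$, we have $\mathbb E|\psi|^2=1$ and
$$d(P\psi)=-\delta\sum_bu_b\langle f_b,\psi\rangle e_b\,dt.$$
The vector $Q\psi$ solves (13) with input $\delta\sum_bu_b\langle e_b,\psi\rangle f_b$. Since the $u_b$ are bounded, these equations give in turn, in $L^2$,
$$Q\psi=O(\delta),\qquad P\psi=e_a+O(\delta^2),\qquad Q\psi=\delta\xi_a+O(\delta^3).$$
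Therefore $M=P\Psi_{T'}P$ satisfies
$$M-\mathbb EM=O(\delta^2)\text{ in }L^2,\qquad\mathbb EM=P+\delta^2G+O(\delta^4),\tag{14}$$
where $G_{ba}=-\mathbb E\int_0^{T'}u_b\langle f_b,\xi_a\rangle\,dt$.

Itô's formula gives $G_{ab}+G_{ba}=-\mathbb E\langle\xi_a(T'),\xi_b(T')\rangle$. Also $G_{0N}=0$, because $\xi_N=0$ while $u_0\ne0$. In the basis $e_0,e_N$,
$$G=\begin{pmatrix}-1/2&0\\1&-1/2\end{pmatrix}+O(\epsilon').$$
Exchanging the roles of the two ends gives a *reverse transfer* with matrix $G'$. Then, with an absolute implied constant,
$$G+G'=-2|d_-\rangle\langle d_-|+O(\epsilon').\tag{15}$$

*Step 3: a check.* A *check* applies $H=0$ for a time $L$. It succeeds if the increment of the record satisfies $|\Delta y|\le\sqrt g\,L$. Its propagator is
$$C_L=\exp\Big(\sum_jA_j\Delta y^j-2DL\Big),$$
whose mean $e^{-DL}$ tends to $P$.

On a joint eigenspace with eigenvalues $\lambda\in\mathbb R^m\setminus\{0\}$, the weight $C_L^2$ turns $\Delta y$ into a Gaussian with mean $2\lambda L$ and covariance $LI$. Since $|\lambda|^2\ge2g$, success has vanishing weight there. On $\mathcal K$, $C_L$ is the identity and success has probability tending to one. Hence
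$$\mathbb E\|1_{\rm success}C_L-P\|^2\to0\qquad(L\to\infty).\tag{16}$$

*Step 4: the run.* Fix $s>0$ and put $r=\lceil s/\delta^2\rceil$. Start with a check. Then repeat $r$ times the sequence: transfer, check, reverse transfer, check. The run passes if every check succeeds. We choose $s$ large, then $\epsilon'$ small, then $\delta$ small, and finally $L$ large.

The pieces are independent under $\mathbb W$. By (16), $1_{\rm pass}\Psi_T$ is arbitrarily close in $L^2$ to a product $M_{2r}\cdots M_1$ of independent matrices as in (14), each with $\mathbb EM_l^\dagger M_l\le I$. Its difference from the product of the means is the orthogonal sum
$$\sum_l(\mathbb EM_{2r})\cdots(\mathbb EM_{l+1})(M_l-\mathbb EM_l)M_{l-1}\cdots M_1.$$
This sum has mean square $O(r\delta^4)$, which vanishes as $\delta\to0$. The product of the means tends to $e^{s(G+G')}P$. By (15), this tends to $\rho_d+e^{-2s}|d_-\rangle\langle d_-|$ as $\epsilon'\to0$. The first bound in (11) follows.

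For the second bound, consider the contraction $B_t=\mathbb E[\Psi_T\Psi_t^{-1}\mid\mathcal F_t]$. It is the product of the means of the pieces not yet started and the conditional mean of the rest of the current piece. The latter moves $d$ by $O(\delta)$, uniformly, because the inputs are bounded. By (14) and (15), the former moves $d$ by $O(s\epsilon')$, plus an error that vanishes as $L\to\infty$ and then $\delta\to0$.

Given $\nu>0$, we can therefore arrange that $|B_td-d|\le\nu$ for all $t$. This implies
$$|B_t^\dagger d-d|^2\le2\nu,\qquad\mathbb E|\Psi_Td-d|^2\le2\nu.$$
The processes $|\Psi_td|^2$ and $\langle B_t^\dagger d,\Psi_td\rangle$ are martingales, and their terminal values are within $O(\sqrt\nu)$ of 1 in $L^1$. By Doob's inequality, both tend to 1 uniformly in $t$, in probability, as $\nu\to0$. Hence so does $\langle d,\Psi_td\rangle$. It follows that $\sup_t|\Psi_td-d|\to0$ in probability. ∎
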